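# Public Information Embedding Under Multiple Access Attacks: The Capacity Region to Within $O(D_1+D_2)$ for Hamming Distortion and Fully Supported Covertexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two watermarks are embedded separately in two correlated memoryless covertexts and are decoded from the output of a discrete memoryless multiple-access attack channel. We assume Hamming distortion and a covertext distribution with no zero entries. For every such distribution and every channel, we give an explicit achievable region that is within $C(D_1+D_2)$ of the capacity region. Here $D_1,D_2\in(0,1/2)$ are the distortion levels, and $C$ depends only on the distribution and the channel.

As $D_1=D_2=D\to0$, the largest rate of each user is $D\log(1/D)+O(D)$, $D\log\log(1/D)+O(D)$, or $O(D)$. The first case occurs exactly when the user takes part in an additive relation, over an Abelian group, between the channel inputs and output. In the same limit, the inner bound of Zhong, Wang, Alajaji and Linder loses an unbounded factor for three of the six channel types. For equal distortion levels, we also bound the sum capacity within a factor arbitrarily close to two, up to an $O(D)$ term whose constant does not depend on the channel.

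## 1 Introduction

Public information embedding with one embedder and a fixed attack channel is an instance of the Gelfand–Pinsker problem, and its capacity is known [2], [3]. Zhong, Wang, Alajaji and Linder [1] studied a system with two embedders. Each sees one of two correlated covertexts, and the two stegotexts pass through a multiple-access attack channel (MAAC). The main theorem of [1] is an inner bound obtained by random binning. It is accompanied by an outer bound that does not match it.

This paper closes the gap up to a term linear in the distortions, for Hamming distortion and fully supported covertexts. No assumption is made on the finite memoryless MAAC. The result is informative at small distortion, which is the usual regime in watermarking. There an embedder that changes a fraction $D$ of its letters can hope for a rate of about $D\log(1/D)$, because the positions of the changes carry information. The question is whether this information survives the attack.

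Theorem 1 answers the question. The zeros of the channel assign one of four levels to each user. The two levels select one of six explicit regions, and that region is achievable and within $C(D_1+D_2)$ of the capacity region. In one of the six cases, a user reaches the intermediate order $D\log\log(1/D)$ with help from the other user, and can do no better.

The difficult part is the converse. For $Y=X_1\oplus X_2$, linear codes gain a factor of order $\log(1/D)$ over random binning [6]. We must show that no code of any kind has such a gain when, for example, $Y=X_1X_2$ is the product in the alternating group $A_5$. In both channels any two of $X_1,X_2,Y$ determine the third, and the usual genie-aided bounds have order $D\log(1/D)$ for both. We separate the two cases by an operator inequality that holds at every block length.

There are two further results under the same assumptions. Theorem 2 shows that the inner bound of [1] gives a user only $O(D_1+D_2)$ unless the output reveals a nonconstant function of that user's input. Theorem 3 gives bounds that are uniform over channels when $D_1=D_2$. It is therefore also informative for channels whose entries are small rather than zero.

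The inner bound of [1] also appears in [4] and [5]. Philosof and Zamir [6] found the capacity region of the noiseless binary additive channel with independent uniform states, and showed that random binning does not achieve it. The largest general inner bounds that we know of use coset and group codes [7] and quasi-group codes [8]. They come with no general matching converse.

Our achievability proof adapts known devices: a parity-check matrix shared by the encoders [9], [6], and a description sent by one user to help the decoder with the other (compare [10]). We do not claim rate pairs outside the regions of [7] and [8]. The advance over these works is the classification of all channels and its converse, which shows that no scheme improves on our region by more than $O(D_1+D_2)$.

The converse draws on several earlier ideas. Additive relations are the *Abelian embeddings* of Bhangale, Khot and Minzer [12], who proved that their absence forces three-wise correlations of high-degree functions to decay; see also [13]. Lemma 5 is a statement of that kind. We need it in a one-sided form with complex parameters, and we prove it directly. The proof uses two ideas from quantum information: sums of products of positive operators behave well under tensor products [14], and operators near the identity are such sums [15]. Polyanskiy and Wu [11, Proposition 9] bounded output divergence by a Hamming transportation distance for strictly positive channels. Lemma 7 is a bound of this type that permits zeros, and it uses their log-Lipschitz argument.

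Section 2 defines the problem and states the theorems. Section 3 proves Theorem 1, and Section 4 lists what remains open. Theorems 2 and 3 are proved in the Appendix.

## 2 Problem Formulation and Main Results

Alphabets are finite and logarithms are binary. We write $h$ for the binary entropy function, $\mathrm{KL}$ for relative entropy, and $d_H$ for Hamming distance. We put $\log^+x=\log\max\{1,x\}$.

The covertexts $(U_1^n,U_2^n)$ are i.i.d. with distribution $Q$ on $\mathcal X_1\times\mathcal X_2$, where $|\mathcal X_i|\ge2$. **Throughout, $Q(u_1,u_2)>0$ for all $(u_1,u_2)$, and distortion is Hamming distortion.**

The watermarks $W_1,W_2$ are uniform and independent of each other and of the covertexts. Encoder $i$ maps $(W_i,U_i^n)$ to a stegotext $X_i^n\in\mathcal X_i^n$. The decoder sees only the output $Y^n$ of a memoryless MAAC $W(y|x_1,x_2)$.

**Definition 1.** A nonnegative pair $(R_1,R_2)$ is *achievable* if there are codes of rates at least $R_1,R_2$ whose average error probability tends to zero and for which
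$$\limsup_{n\to\infty}\tfrac1n\,\mathbb E\,d_H(U_i^n,X_i^n)\le D_i,\qquad i=1,2.$$
The closure of the set of achievable pairs is the capacity region $\mathcal R(D_1,D_2)$.

**Definition 2.** A triple $(x_1,x_2,y)$ is *possible* if $W(y|x_1,x_2)>0$. An *additive relation* consists of maps $\sigma_1,\sigma_2,\tau$ into an Abelian group such that
$$\sigma_1(x_1)+\sigma_2(x_2)=\tau(y)$$
on all possible triples. It *involves* user $i$ if $\sigma_i$ is not constant.

The *level* $\ell_i$ of user $i$ is the largest number below whose condition holds. It is $0$ if none holds.

- **Level 3.** On possible triples, some nonconstant function of $x_i$ equals a function of $y$.
- **Level 2.** Some additive relation involves user $i$.
- **Level 1.** On possible triples, some nonconstant function of $x_i$ equals a function of $y$ and the other input.

Each condition implies the next. If $\ell_i=2$, a relation involving user $i$ must also involve the other user, whose level is then at least $2$. We number the users so that $\ell_1\ge\ell_2$. The following six types therefore cover all channels.

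**Definition 3.** The region $\mathcal R^*(D_1,D_2)$ consists of the nonnegative pairs satisfying these conditions.

| Type $(\ell_1,\ell_2)$ | Conditions |
|---|---|
| $(3,3)$ | $R_1\le h(D_1)$ and $R_2\le h(D_2)$ |
| $(3,2)$ | $R_1+R_2\le h(D_1)$ and $R_2\le h(D_2)$ |
| $(3,1)$ | $R_1\le h(D_1)$ and $R_2\le D_2\log^+\dfrac{h(D_1)-R_1}{D_2\log\lvert\mathcal X_1\rvert}$ |
| $(3,0)$ | $R_1\le h(D_1)$ and $R_2=0$ |
| $(2,2)$ | $R_1+R_2\le\min\{h(D_1),h(D_2)\}$ |
| $\ell_1\le1$ | $R_1=R_2=0$ |

**Theorem 1 (Inner and outer bounds).** For every strictly positive $Q$ and every MAAC $W$, there is a finite $C=C(Q,W)$ such that, under Hamming distortion and for all $D_1,D_2\in(0,1/2)$,
$$\mathcal R^*(D_1,D_2)\ \subseteq\ \mathcal R(D_1,D_2)\ \subseteq\ \mathcal R^*(D_1,D_2)+[0,C(D_1+D_2)]^2 .$$

Section 3 contains the proof.

**Remark 1.** Let $D_1=D_2=D\to0$. The largest rate of user $i$ is $D\log(1/D)+O(D)$ if $\ell_i\ge2$. It is $D\log\log(1/D)+O(D)$ if $\ell_i=1$ and the other user has level $3$. Otherwise it is $O(D)$.

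**Remark 2.** The linear error term is necessary. Suppose that $\ell_1\le1$ and the rows of $W$ are not all equal. Overwriting a fraction $D$ of the positions with an ordinary multiple-access code gives a sum rate proportional to $D$.

To compare with [1], let $\mathcal R_{in}(D_1,D_2)$ be the closed convex hull of the nonnegative pairs satisfying
$$\begin{aligned}
R_1&\le I(T_1;T_2,Y)-I(U_1;T_1),\\
R_2&\le I(T_2;T_1,Y)-I(U_2;T_2),\\
R_1+R_2&\le I(T_1,T_2;Y)-I(U_1,U_2;T_1,T_2)
\end{aligned}\tag{1}$$
for some distribution $QP_{T_1X_1|U_1}P_{T_2X_2|U_2}W$ with $\Pr(X_i\ne U_i)\le D_i$. This is the inner bound of [1, Theorem 1], with its strict inequalities relaxed and its requirement $I(U_i;T_i)>0$ dropped.

**Theorem 2 (Loss of random binning).** For strictly positive $Q$, Hamming distortion and any MAAC $W$, there is $C=C(Q,W)$ with the following property. If $\ell_i\le2$, then $R_i\le C(D_1+D_2)$ throughout $\mathcal R_{in}(D_1,D_2)$.

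This is proved in Appendix A. As $D_1=D_2=D\to0$, the largest $R_2$ allowed by (1) is thus too small by a factor of order at least $\log(1/D)$ for types $(3,2)$ and $(2,2)$. For type $(3,1)$ the factor has order at least $\log\log(1/D)$.

The constant in Theorem 1 depends on the small entries of $W$. To remove this dependence, we measure how far $W$ is from having a relation. For input pairs $x=(x_1,x_2)$ and $x'$, let
$$\omega(x,x')=\sum_y\min\{W(y|x),W(y|x')\},\qquad 
\delta(W)=\min_\sigma\ \max_{x,x':\,\sigma(x)\ne\sigma(x')}\omega(x,x').$$
The minimum is over all primes $p$ and all nonconstant maps $\sigma(x)=\sigma_1(x_1)+\sigma_2(x_2)$ into $\mathbb Z_p$. Let $C_{\rm sum}(D)$ be the largest $R_1+R_2$ in $\mathcal R(D,D)$.

**Theorem 3 (Bounds uniform in the channel).** For strictly positive $Q$, Hamming distortion and $\varepsilon\in(0,1)$, there is $C=C(Q,\varepsilon)$ such that, for every MAAC $W$ with these input alphabets and every $D\in(0,1/2)$,
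$$(1-\varepsilon)D\log\frac1{D+\delta(W)}-CD\ \le\ C_{\rm sum}(D)\ \le\ (2+\varepsilon)D\log\frac1{D+\delta(W)}+CD .$$

This is proved in Appendix B. By Theorem 1, the channels $Y=X_1\oplus X_2$ and $Y=(X_1,X_2)$ show that the constants $1$ and $2$ cannot be improved.

**Example.** The binary channels $Y=X_1\oplus X_2$ and $Y=X_1+X_2\in\{0,1,2\}$ have type $(2,2)$. Their sum capacity is $D\log(1/D)+O(D)$ for every strictly positive $Q$. The binary AND channel has type $(0,0)$ and sum capacity $\Theta(D)$.

Multiplication in $A_5$ has type $(1,1)$. Indeed, in any relation $\tau-\tau(1)$ is a homomorphism from $A_5$ to an Abelian group, so it vanishes. The sum capacity is again $\Theta(D)$. The outer bound of [1, Theorem 2] admits the choice $T_1=T_2=Y$ in (1), so here it allows a sum rate of at least $h(D)$.

Finally, consider the deterministic channel with these outputs.

| | $x_1=1$ | $x_1=2$ | $x_1=3$ | $x_1=4$ |
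|---|---|---|---|---|
| $x_2=0$ | 1 | 2 | 1 | 4 |
| $x_2=1$ | 2 | 3 | 3 | 5 |

The output shows whether $x_1=4$, and $(x_1,y)$ determines $x_2$. In any relation, $\sigma_2(1)-\sigma_2(0)$ equals each of $\tau(2)-\tau(1)$, $\tau(3)-\tau(2)$ and $\tau(3)-\tau(1)$, so it is zero. The type is $(3,1)$, and the largest $R_2$ is $D\log\log(1/D)+O(D)$.

## 3 Proof of Theorem 1

We begin by reducing relations to prime fields.

**Lemma 1.** If some additive relation involves user $i$, then so does one with values in $\mathbb Z_p$ for a prime $p$.

*Proof.* Take $i=2$. Subtract a constant from $\sigma_2$ and $\tau$ so that $\sigma_2$ takes the value $0$. Its values generate a nontrivial finitely generated subgroup $G$. Let $s(g)$ be a fixed representative of the coset $g+G$.

On possible triples, $s(\sigma_1(x_1))=s(\tau(y))$. Hence $\sigma_1-s\circ\sigma_1$, $\sigma_2$ and $\tau-s\circ\tau$ form a relation in $G$. Compose it with a homomorphism from $G$ onto some $\mathbb Z_p$. The new $\sigma_2$ takes the value $0$ and its values generate $\mathbb Z_p$, so it is not constant. $\square$

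### 3.1 Outline of Proof

Section 3.2 proves the inner bound by embedding data in syndromes.

The outer bound takes three steps. Section 3.3 shows that, in the absence of a relation, the channel remains a contraction even after a small amount of noise is formally removed from its input. Section 3.4 turns this into two information inequalities for independent inputs. Section 3.5 makes the covertexts conditionally independent and applies those inequalities to an arbitrary code.

### 3.2 Random Code Design

Maps on letters act on sequences coordinatewise.

**Lemma 2.** Let $\sigma:\mathcal X\to\mathbb Z_p$ be nonconstant, and let $A\in\mathbb Z_p^{m\times n}$ and $b\in\mathbb Z_p^m$ be independent and uniform. Fix $\mathbf u\in\mathcal X^n$, an integer $0\le k\le n$, and a map $s:\mathcal X^n\to\mathbb Z_p^m$. With probability at least $1-p^m/\binom nk$, some $\mathbf x$ with $d_H(\mathbf u,\mathbf x)=k$ satisfies
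$$A\sigma(\mathbf x)+b=s(\mathbf x).$$

*Proof.* For each letter $u$, choose $u^*$ with $\sigma(u^*)\ne\sigma(u)$. Making this substitution at $k$ positions gives $\binom nk$ candidates with distinct vectors $\sigma(\mathbf x)$. The vectors $A\sigma(\mathbf x)+b$ are uniform and pairwise independent. The number of solutions among the candidates therefore has mean $\binom nkp^{-m}$ and variance at most its mean. Apply Chebyshev's inequality. $\square$

Encoder $i$ uses $k=\lfloor nD_i\rfloor$. If it finds no solution, it sends its covertext. The distortion constraints thus always hold.

A user of level $3$ has a nonconstant binary function $\sigma$ that the decoder can read from $y$. By Lemma 2, this user can convey any data of rate below $h(D_i)$. The data may depend on the user's own stegotext, since $s$ may depend on $\mathbf x$. This settles types $(3,3)$ and $(3,0)$.

*Type $(3,2)$.* Take a relation in $\mathbb Z_p$ involving user 2. That user solves $A\sigma_2(\mathbf x_2)+b=w_2$, which is possible if $R_2<h(D_2)$. With an independent matrix and offset, user 1 conveys the data $(w_1,A\sigma_1(\mathbf x_1))$. This is possible if $R_1+R_2<h(D_1)$. The decoder computes
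$$w_2=A\tau(\mathbf y)-A\sigma_1(\mathbf x_1)+b.$$

*Type $(3,1)$.* Choose $\alpha\ge0$ with $R_1+\alpha\log|\mathcal X_1|<h(D_1)$. User 1 conveys $w_1$ and the first $n'=\lfloor\alpha n\rfloor$ letters of its stegotext. At those positions the decoder can then read a nonconstant binary function of $x_2$. If $\alpha>D_2$, user 2 applies Lemma 2 to those positions alone. Since $\binom{n'}k\ge(n'/k)^k$, every $R_2<D_2\log(\alpha/D_2)$ is achievable.

*Type $(2,2)$.* Lemma 1 gives a relation in $\mathbb Z_p$, which must involve both users. With a common matrix, they solve
$$A\sigma_1(\mathbf x_1)+b_1=(w_1,0),\qquad A\sigma_2(\mathbf x_2)+b_2=(0,w_2).$$
Both can do so if $R_1+R_2<\min_ih(D_i)$. The decoder computes $A\tau(\mathbf y)+b_1+b_2=(w_1,w_2)$.

In each case the failure probability, averaged over matrices and offsets, tends to zero. Some fixed choice does at least as well. Taking closures proves the inner bound.

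### 3.3 Bounding Conditional Expectations

A *site* is a triple $(\mu_1,\mu_2,W)$, where $\mu_i$ is a strictly positive distribution on $\mathcal X_i$ and $W$ is a channel. Here $|\mathcal X_1|=1$ is allowed. The site is *rigid* if no additive relation involves user 2. Its *reference distribution* is $\mu_1\mu_2W$, with output marginal $\mu_Y$. We discard outputs of probability zero.

Join two letters of $\mathcal X_1$ if they occur in possible triples with the same $y$. The connected components are called *classes*. A function of $x_1$ equals a function of $y$ on possible triples exactly when it is constant on classes.

Let $\mathcal H_i$ be the complex space $L^2(\mu_i)$. Let $B:\mathcal H_1\otimes\mathcal H_2\to L^2(\mu_Y)$ be conditional expectation given $Y$ under the reference distribution, and put $\Gamma=I-B^*B$. Then
$$\langle F,\Gamma F\rangle=\mathbb E\,|F(X_1,X_2)-BF(Y)|^2.\tag{2}$$
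So $\ker\Gamma$ consists of the functions that equal a function of $y$ on possible triples.

Let $P_1$ be the orthogonal projection of $\mathcal H_1$ onto functions constant on classes. Let $P_2$ be that of $\mathcal H_2$ onto constants. Put
$$N_i=I-P_i,\qquad N=N_1\otimes I+I\otimes N_2.$$
Write $E_u$ for multiplication by the indicator of the letter $u$. For operators, "positive" means positive semidefinite, and inequalities refer to this order.

Fix $r>1$. Given a random positive operator $\rho_i$ on $\mathcal H_i$ taking finitely many values, define for positive $K$
$$\nu_i(K)=\big(\mathbb E(\operatorname{tr}K\rho_i)^r\big)^{1/r},\qquad 
\beta_i=\Big(\sum_u\mu_i(u)^{1-r}\nu_i(E_u)^r\Big)^{1/r}.$$
The functional $\nu_i$ is monotone, homogeneous and subadditive. Together with Jensen's inequality, this gives
$$\nu_i(I)\le\sum_u\nu_i(E_u)\le\beta_i.\tag{3}$$

Call a Hermitian operator $M$ on $\mathcal H_1\otimes\mathcal H_2$ *$r$-good* if, for every choice of $\rho_1,\rho_2$, there are finitely many positive $K_l,L_l$ with
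$$M\le\sum_lK_l\otimes L_l,\qquad \sum_l\nu_1(K_l)\nu_2(L_l)\le\beta_1\beta_2.$$
We call the second sum the *cost* of the majorant. By (3), the identity is $r$-good. Convex combinations of $r$-good operators are $r$-good, and so is any operator below an $r$-good one.

**Lemma 3.** Let $M_1,\dots,M_n$ be positive $r$-good operators for $n$ sites. For functions $f$ and $g$ of the first and second input sequences,
$$\big\langle f\otimes g,(M_1\otimes\dots\otimes M_n)(f\otimes g)\big\rangle\le\|f\|_{2r}^2\|g\|_{2r}^2.$$

*Proof.* We prove this for $f,g$ with values in finite-dimensional Hilbert spaces, on which the operators act as the identity. For $n=0$ it is an equality.

For the induction step, let $f$ take values in $\mathcal K$. Regard it as a function of the first $n-1$ coordinates $x'$, with values in $\mathcal H_1\otimes\mathcal K$. Define a positive operator $\rho_1(x')$ by
$$\operatorname{tr}K\rho_1(x')=\langle f(x'),(K\otimes I)f(x')\rangle,$$
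and draw $x'$ from its reference distribution. Then $\beta_1$ is the squared $L^{2r}$ norm of the original $f$. Also $\nu_1(K)$ is the squared $L^{2r}$ norm of $(K^{1/2}\otimes I)f$, viewed as a function of $x'$. Define $\rho_2$ from $g$ in the same way.

Replace $M_n$ by its majorant for these $\rho_1,\rho_2$. This cannot decrease the quadratic form, because the other $M_j$ are positive. Apply the induction hypothesis to each pair $(K_l^{1/2}\otimes I)f$, $(L_l^{1/2}\otimes I)g$. The resulting bound is the cost, which is at most $\beta_1\beta_2$. $\square$

**Lemma 4.** For a rigid site there is $r_0>1$ such that, for each $r\in(1,r_0]$, the operator $M=I-\Gamma+\kappa N$ is $r$-good for some $\kappa\in(0,1]$.

*Proof.* Assume $r\le5/4$. If some $\nu_i(I)=0$, every majorant has cost zero. Otherwise scale so that $\nu_i(I)=1$. Weight the distribution of $\rho_i$ by $(\operatorname{tr}\rho_i)^r$, and divide $\rho_i$ by its trace. This leaves $\nu_i$ unchanged, so we may assume $\operatorname{tr}\rho_i=1$ always.

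Now $\beta_i\ge1$. With $\bar\rho_i=\mathbb E\rho_i$, we have
$$\operatorname{tr}K\bar\rho_i\le\nu_i(K)\le\|K\|^{1-1/r}(\operatorname{tr}K\bar\rho_i)^{1/r}.\tag{4}$$
Put $e_i=\operatorname{tr}N_i\bar\rho_i$ and $e=\max\{e_1,e_2\}\le1$. Call $(\bar\rho_1,\bar\rho_2)$ *balanced* if $\operatorname{tr}E_u\bar\rho_i\ge\mu_i(u)/2$ for all $i,u$. There are three cases.

*Case 1: the pair is balanced and $e$ is small.* Let there be $m$ classes. Write $1_k$ for the indicator of class $k$, and $\Pi_k$ for multiplication by it. The operators $\Pi_k$ and $N_1$ commute.

Let $\mathcal Z_k$ be the space of $b\in\mathcal H_2$ for which $1_k(x_1)(a(x_1)+b(x_2))$ belongs to $\ker\Gamma$ for some $a$. It contains the constants. Let $G_k$ be the orthogonal projection onto $\mathcal Z_k^\perp$. We claim that, for some $c\in(0,1]$ depending only on the site,
$$\sum_kG_k\ge cN_2,\qquad
\Gamma+N_1\otimes N_2\ge c\sum_k\Pi_k\otimes G_k,\qquad
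\Gamma+I\otimes N_2\ge cN_1\otimes I.\tag{5}$$
In finite dimension it suffices to show that the kernel of each left side lies in the kernel of its right side.

- If $b$ lies in every $\mathcal Z_k$, summing over $k$ gives a relation in $(\mathbb C,+)$ with $\sigma_2=b$. By rigidity, $b$ is constant.
- A function $F$ killed by $N_1\otimes N_2$ has the form $a(x_1)+b_k(x_2)$ on class $k$. If $F\in\ker\Gamma$, then $1_kF\in\ker\Gamma$, because the class is a function of $y$. Hence $b_k\in\mathcal Z_k$ and $(\Pi_k\otimes G_k)F=0$.
- A function in $\ker\Gamma$ that depends only on $x_1$ is constant on classes.

This proves (5). Let $q=\min_u\mu_1(u)$, $\eta=qc^2/(144m)$ and $\alpha=\eta c/2$. Require $\kappa\le\alpha$, and define the positive operators
$$K_k=\Pi_k(I-\alpha N_1),\qquad L_k=I-\tfrac c2G_k+2\eta N_2.$$
Use $\Gamma\ge\frac12\Gamma+\eta\Gamma$, and apply the last two inequalities of (5) to the two terms. This gives
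$$M\le\sum_k\Pi_k\otimes L_k-\alpha N_1\otimes I+\tfrac12N_1\otimes N_2
\le\sum_kK_k\otimes L_k+N_1\otimes N_2.\tag{6}$$
The second inequality uses $L_k\le I+2\eta N_2$ and $2\alpha\eta\le\frac12$.

We now bound the cost of the last majorant. For $s,t\in[0,1]$ we have $(1-s+t)^r\le1-s+3t$. Combining this with $(1+x)^{1/r}\le1+x/r$ gives
$$\nu_2(L_k)\le1-\tfrac c3\operatorname{tr}G_k\bar\rho_2+6\eta e_2.$$
Balance gives $q/4\le\nu_1(K_k)\le1$. By the first inequality of (5) and the choice of $\eta$,
$$\sum_k\nu_1(K_k)\nu_2(L_k)\le\sum_k\nu_1(K_k)-\frac{qc^2}{24}e_2.$$

For $0\le y\le x$ we have $(x-\alpha y)^r\le x^r-\alpha y^r$. Put $y_k=\operatorname{tr}\Pi_kN_1\bar\rho_1$. Jensen's inequality then gives
$$\nu_1(K_k)^r\le\nu_1(\Pi_k)^r-\alpha y_k^r.$$
The derivative of $x^r$ on $[0,1]$ is at most $2$, so $\nu_1(K_k)\le\nu_1(\Pi_k)-\frac\alpha2y_k^r$. Some $y_k$ is at least $e_1/m$. By subadditivity and (3),
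$$\sum_k\nu_1(K_k)\le\beta_1-\tfrac\alpha2(e_1/m)^{5/4}.$$

Finally, (4) gives $\nu_1(N_1)\nu_2(N_2)\le e^{2/r}\le e^{8/5}$. The cost of (6) is therefore at most
$$\beta_1-c'e^{5/4}+e^{8/5},$$
where $c'>0$ depends only on the site. This is at most $\beta_1\le\beta_1\beta_2$ whenever $e\le e_0$, for some $e_0>0$ independent of $r$ and $\kappa$.

*Case 2: the pair is balanced and $e\ge e_0$.* We first show that $\operatorname{tr}\Gamma(\bar\rho_1\otimes\bar\rho_2)>0$. Otherwise $a\otimes b\in\ker\Gamma$ for all $a$ in the range of $\bar\rho_1$ and all $b$ in the range of $\bar\rho_2$.

By balance, neither range lies in a coordinate hyperplane. Functions with no zeros are therefore dense in each range. For such $a,b$, the equation $a(x_1)b(x_2)=\tau(y)$ is a relation in the multiplicative group $\mathbb C\setminus\{0\}$. Thus $b$ is constant, and then $a$ is constant on classes. By density $e=0$, a contradiction.

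The pairs in this case form a compact set. So the trace is at least some $c''>0$ independent of $r$.

Write $\Gamma$ as a nonnegative linear combination of products $J\otimes J'$ of Hermitian contractions. The identity
$$I-J\otimes J'=\tfrac12\big[(I+J)\otimes(I-J')+(I-J)\otimes(I+J')\big]$$
shows that, for some $\xi\in(0,1]$, we can write $I-\xi\Gamma=\sum_lK_l'\otimes L_l'$ with fixed positive factors.

By (4), as $r\downarrow1$ the cost of this sum approaches $\operatorname{tr}(I-\xi\Gamma)(\bar\rho_1\otimes\bar\rho_2)$, uniformly over $\rho_1,\rho_2$ of trace one. Choose $r_0\le5/4$ so that the cost is at most $1-\xi c''/2$ for $r\le r_0$. Since $M\le I-\xi\Gamma+2\kappa I$, it suffices to require $\kappa\le\xi c''/4$.

*Case 3: the pair is not balanced.* Fix $r\in(1,r_0]$. For some $i$, the probability vector $v(u)=\operatorname{tr}E_u\bar\rho_i$ is bounded away from $\mu_i$. By (4),
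$$\beta_i^r\ge\sum_u\mu_i(u)\big(v(u)/\mu_i(u)\big)^r.$$
Strict convexity and compactness give $\beta_i\ge1+c_r$, where $c_r>0$ depends only on $r$ and the site. Use the majorant $(1+2\kappa)I\otimes I$, and require $2\kappa\le c_r$.

One positive $\kappa$ meets the requirements of all three cases. $\square$

For $z\in\mathbb C$, define $S_zf=\mathbb Ef+z(f-\mathbb Ef)$ on $\mathcal H_i$. On $n$ sites, $S_z$ and $B$ denote the tensor products of the single-site operators. We have $S_zS_{z'}=S_{zz'}$. The operator $S_z$ is a contraction on $L^2$ if $|z|\le1$. It is a mean-preserving Markov operator if $z\in[0,1]$.

**Lemma 5.** Take any $n$ sites from a fixed finite family of rigid sites. Choose $r,\kappa$ so that $I-\Gamma+\kappa N$ is $r$-good for the whole family, and put $\gamma=\kappa/15$. If $|z-1|\le\gamma$, then
$$\|B(f\otimes S_zg)\|_2\le\|f\|_{2r}\|g\|_{2r}.\tag{7}$$
If every site has just one class, then also
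$$\|B(S_zf\otimes S_zg)\|_2\le\|f\|_{2r}\|g\|_{2r}.\tag{8}$$

*Proof.* At one site, let $\Theta$ be $I\otimes S_z$ or $S_z\otimes S_z$, respectively. Each of $\Theta$, $\Theta^*$ and $B^*B$ acts as the identity on the range of $P=P_1\otimes P_2$. The Hermitian operator $\Theta^*B^*B\Theta-B^*B$ therefore vanishes on that range. Its norm is at most $(1+\gamma)^4-1\le\kappa$. Since $I-P\le N$,
$$0\le\Theta^*B^*B\Theta\le I-\Gamma+\kappa N.$$
Apply Lemma 3. $\square$

### 3.4 Bounding Divergence and Mutual Information

We keep the sites and constants of Lemma 5. Let $q>0$ be a lower bound on all $\mu_i(u)$ in the family. Write $\mu_i^n$ and $\mu_Y^n$ for the product reference distributions. Densities are taken with respect to these.

**Lemma 6.** Let $U^n\sim\mu_i^n$ be jointly distributed with $X^n$, and let $f$ be the density of $X^n$. For each $t\in(0,1)$ there is a strictly positive function $\varphi$ such that
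$$S_{1-t}(f/\varphi)\le1,\qquad 
\mathbb E\log\varphi(X^n)\le\mathbb E\,d_H(U^n,X^n)\,\log\frac1{tq}.\tag{9}$$
Moreover, for every $s>1$,
$$\big\|S_{1-t}\big(f\varphi^{-(1-1/s)}\big)\big\|_s\le1.\tag{10}$$

*Proof.* Let $\mu_{ij}$ be the $j$th factor of $\mu_i^n$. With respect to $\mu_i^n$, the operator $S_{1-t}$ has kernel
$$k_{\mathbf v}(\mathbf x)=\prod_{j=1}^n\Big(t+(1-t)\frac{1\{v_j=x_j\}}{\mu_{ij}(x_j)}\Big).$$
Choose $\varphi$ in the convex hull of the $k_{\mathbf v}$ to maximize $\mathbb E\log\varphi(X^n)$. This is the log-optimal portfolio construction [16, Chapter 16]. Differentiating in the direction of $k_{\mathbf v}$ gives $\mathbb E[k_{\mathbf v}(X^n)/\varphi(X^n)]\le1$, which is the first claim.

Each factor of the kernel lies in $[t,1/q]$. Hence $\varphi(\mathbf x)\le(tq)^{-d_H(\mathbf u,\mathbf x)}\varphi(\mathbf u)$. Also $\mathbb E\log\varphi(U^n)\le\log\mathbb E\varphi(U^n)=0$. These two facts give the second claim.

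By Hölder's inequality, the function in (10) is at most
$$(S_{1-t}f)^{1/s}\big(S_{1-t}(f/\varphi)\big)^{1-1/s}\le(S_{1-t}f)^{1/s}.$$
Since $S_{1-t}f$ has mean one, (10) follows. $\square$

In the next two lemmas, $Y^n$ is the channel output for inputs $X_1^n,X_2^n$, and $d_i=\mathbb E\,d_H(U_i^n,X_i^n)$.

**Lemma 7.** Suppose that every site is rigid and has one class. Let $(U_1^n,X_1^n)$ and $(U_2^n,X_2^n)$ be independent, with $U_i^n\sim\mu_i^n$. Then
$$\mathrm{KL}(P_{Y^n}\|\mu_Y^n)\le\Big(2-\frac1r\Big)(d_1+d_2)\log\frac2{\gamma q}.$$

*Proof.* Let $f_i$ be the density of $X_i^n$, and take $\varphi_i$ from Lemma 6 with $t=\gamma/2$. Put $a=1-1/(2r)$ and $f_i'=f_i\varphi_i^{-a}$. Apply (8) to the functions $S_{1-t}f_i'$ with $z=1/(1-t)$. By (10),
$$\|B(f_1'\otimes f_2')\|_2\le1.$$
If $\psi$ is the density of $Y^n$, the Cauchy–Schwarz inequality gives
$$\mathbb E\big[\psi(Y^n)^{1/2}\varphi_1(X_1^n)^{-a}\varphi_2(X_2^n)^{-a}\big]
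=\big\langle B(f_1'\otimes f_2'),\psi^{1/2}\big\rangle\le1.$$
Take logarithms, and apply Jensen's inequality and (9). $\square$

The next lemma limits the help that user 1 can give to user 2. Its proof uses an analytic family in the manner of Stein [17].

**Lemma 8.** Suppose that every site is rigid. Let $X_1^n$ be independent of $(W_2,U_2^n,X_2^n)$, and let $U_2^n\sim\mu_2^n$ be independent of the message $W_2$. For $0<t\le\gamma/8$,
$$I(W_2;Y^n)\le Ct\,\mathrm{KL}(P_{X_1^n}\|\mu_1^n)+d_2\Big(\log\frac1t+C\Big),$$
where $C$ depends only on $\gamma$ and $q$.

*Proof.* Let $f$ be the density of $X_1^n$. Let $g_w$ be the density of $X_2^n$ given $W_2=w$, and let $\varphi_w$ be its weight from Lemma 6. Put $p_w=\Pr(W_2=w)$ and $\pi_w(\mathbf y)=\Pr(W_2=w\mid Y^n=\mathbf y)$. Set $\pi_w=0$ off the support of $Y^n$.

Let $s=\gamma/4$. On the strip $0\le\operatorname{Re}\zeta\le1$, define
$$z(\zeta)=1-s+(s-t)^{1-\zeta}(2s)^\zeta,\qquad 
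G_{w,\zeta}=S_{1-t}\big(g_w\varphi_w^{-(1+\zeta)/2}\big),$$
$$\Phi(\zeta)=\sum_wp_w^{1/2}\,\mathbb E_0\Big[f(X_1^n)^{1-\zeta}\,\big(S_{z(\zeta)/(1-t)}G_{w,\zeta}\big)(X_2^n)\,\pi_w(Y^n)^{1/2}\Big].$$
Here $\mathbb E_0$ is expectation under the reference distribution, and powers of $f$ are zero where $f=0$. The function $\Phi$ is analytic and bounded on the strip.

Suppose $\operatorname{Re}\zeta=0$. Then $|z(\zeta)|\le1-t$, so $S_{z(\zeta)/(1-t)}$ is an $L^2$ contraction. Also $|G_{w,\zeta}|\le S_{1-t}(g_w\varphi_w^{-1/2})$, so $\|G_{w,\zeta}\|_2\le1$ by (10). Apply Cauchy–Schwarz with weight $f$, using the independence of the reference inputs, and then apply it to the sum over $w$:
$$|\Phi(\zeta)|\le\sum_wp_w^{1/2}\big(\mathbb E_0[f\pi_w]\big)^{1/2}\le1.$$

Suppose $\operatorname{Re}\zeta=1$. Then $|f^{1-\zeta}|\le1$, and $|G_{w,\zeta}|\le1$ by (9). Moreover,
$$\Big|\frac{z(\zeta)}{1-t}-1\Big|\le\frac{3s}{1-t}\le\gamma.$$
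By (7) and Cauchy–Schwarz,
$$|\Phi(\zeta)|\le\sum_wp_w^{1/2}(\mathbb E_0\pi_w)^{1/2}\le1.$$

Hadamard's three-lines theorem now gives $|\Phi|\le1$ on the whole strip. We have $z(\theta)=1$ at the point
$$\theta=\frac{\log(s/(s-t))}{\log(2s/(s-t))}\in(0,1),$$
and $\theta\le2t/s$ because $t\le s/2$. At this point,
$$\Phi(\theta)=\mathbb E\bigg[\Big(\frac{\pi_{W_2}(Y^n)}{p_{W_2}}\Big)^{1/2}f(X_1^n)^{-\theta}\,\varphi_{W_2}(X_2^n)^{-(1+\theta)/2}\bigg]\le1.$$
Jensen's inequality and (9) yield
$$I(W_2;Y^n)\le2\theta\,\mathrm{KL}(P_{X_1^n}\|\mu_1^n)+(1+\theta)d_2\log\frac1{tq}.$$
The lemma follows because $t\log(1/t)$ is bounded. $\square$

### 3.5 Bounding the Rates

For $\lambda=(a_1,a_2)\in\mathcal X_1\times\mathcal X_2$, let $\mu_i^\lambda$ be the mixture of the point mass at $a_i$ and the uniform distribution, with weights $1-\epsilon$ and $\epsilon$. The linear map
$$P\mapsto\sum_\lambda P(\lambda)\mu_1^\lambda\mu_2^\lambda$$
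preserves total mass and tends to the identity as $\epsilon\to0$. Since $Q>0$, for a small fixed $\epsilon>0$ there is a strictly positive distribution $P_\Lambda$ with
$$Q(u_1,u_2)=\sum_\lambda P_\Lambda(\lambda)\mu_1^\lambda(u_1)\mu_2^\lambda(u_2).\tag{11}$$

Generate the covertexts through an i.i.d. sequence $\Lambda^n$ according to (11). Given $\Lambda^n$, the triples $(W_i,U_i^n,X_i^n)$, $i=1,2$, are independent. At position $j$ we use the site $(\mu_1^{\Lambda_j},\mu_2^{\Lambda_j},W)$.

Fix a sequence of codes achieving $(R_1,R_2)$. Below, $C$ depends only on $Q,W$ and may change between occurrences. The messages are independent of $\Lambda^n$, so Fano's inequality may be applied conditionally on $\Lambda^n$.

For an input or output sequence $Z^n$ and a variable $V$ that includes $\Lambda^n$, define
$$\Delta(Z^n|V)=\mathbb E\,\mathrm{KL}(P_{Z^n|V}\|\mu^n)=-H(Z^n|V)-\mathbb E\log\mu^n(Z^n).$$
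Here $\mu^n$ is the corresponding reference distribution, which depends on $\Lambda^n$.

Suppose that $Z^n$ and $\tilde Z^n$ have the same reference distribution and that $\mathbb E\,d_H(Z^n,\tilde Z^n)\le nD_1+o(n)$. Then
$$\Delta(Z^n|V)\le\Delta(\tilde Z^n|V)+n\big(h(D_1)+CD_1\big)+o(n).\tag{12}$$
Indeed, $H(\tilde Z^n|V)-H(Z^n|V)\le H(\tilde Z^n|Z^n)$, which is bounded by the letterwise Fano inequality and the concavity of $h$. The values of $\log\mu^n$ differ by at most $Cd_H(Z^n,\tilde Z^n)$.

We derive five bounds. Each also holds with the users interchanged.

**(a) Any channel.** Given $\Lambda^n$, we have the Markov chain $W_1\to X_1^n\to Y^n$. So $nR_1\le I(W_1;X_1^n|\Lambda^n)+o(n)$. Also
$$I(W_1;X_1^n|\Lambda^n)+\Delta(X_1^n|\Lambda^n)=\Delta(X_1^n|\Lambda^n,W_1).$$
Since $\Delta(U_1^n|\Lambda^n,W_1)=0$, inequality (12) gives
$$0\le\Delta(X_1^n|\Lambda^n)\le n\Delta_0+o(n),\qquad \Delta_0=h(D_1)+C_0D_1-R_1.\tag{13}$$
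Here $C_0$ depends only on $Q$. In particular, $R_1\le h(D_1)+C_0D_1$.

**(b) $\ell_2\le2$.** Realize the channel as a function of its inputs and independent noise. Let $\tilde Y^n$ be the output for inputs $(U_1^n,X_2^n)$ with the same noise as $Y^n$. The two outputs agree wherever $X_{1j}=U_{1j}$.

Put $V=(\Lambda^n,W_1,W_2)$. Given $V$, the sequence $\tilde Y^n$ is obtained from $X_2^n$ through the memoryless channels $\sum_u\mu_1^\lambda(u)W(y|u,x_2)$. Regard these as sites with a one-letter first alphabet. They are rigid because $\ell_2\le2$, and their reference output distributions are those of the original sites. Lemma 7 gives $\Delta(\tilde Y^n|V)\le CnD_2+o(n)$.

Since $I(W_1,W_2;Y^n|\Lambda^n)\le\Delta(Y^n|V)$, inequality (12) yields
$$R_1+R_2\le h(D_1)+C(D_1+D_2).$$

**(c) $\ell_2=0$.** The message $W_1$ is independent of $(\Lambda^n,W_2,U_1^n,\tilde Y^n)$. Giving $(W_1,U_1^n,\tilde Y^n)$ to the decoder therefore shows that
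$$I(W_2;Y^n|\Lambda^n)\le I(W_2;U_1^n,\tilde Y^n|\Lambda^n)+H(Y^n|\tilde Y^n,U_1^n,W_1).$$
The pair $(U_1^n,W_1)$ determines the positions changed by user 1. The last term is thus at most $nD_1\log|\mathcal Y|+o(n)$.

For the first term, consider the channels $\mu_1^\lambda(u)W(y|u,x_2)$ from $x_2$ to $(u,y)$. They define rigid sites with a one-letter first alphabet, because $\ell_2=0$. The mutual information is at most the average divergence from their reference output distribution, given $(\Lambda^n,W_2)$. By Lemma 7 this is at most $CnD_2+o(n)$. Hence
$$R_2\le C(D_1+D_2).$$

**(d) $\ell_2\le1$.** The original sites are rigid. Apply Lemma 8 given $\Lambda^n$, average, and use (13). This gives
$$R_2\le Ct\Delta_0+D_2\log(1/t)+CD_2.$$
The choice $t=\frac\gamma8\cdot\frac{D_2}{D_2+\Delta_0}$ yields
$$R_2\le D_2\log\Big(1+\frac{\Delta_0}{D_2}\Big)+CD_2.\tag{14}$$

**(e) $\ell_1,\ell_2\le1$.** The original sites are rigid and have one class. Apply Lemma 7 given $V=(\Lambda^n,W_1,W_2)$ to bound $\Delta(Y^n|V)$. This gives
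$$R_1+R_2\le C(D_1+D_2).$$

To finish, put $R_i'=\max\{0,R_i-C'(D_1+D_2)\}$ for a sufficiently large $C'=C'(Q,W)$. We check that $(R_1',R_2')\in\mathcal R^*(D_1,D_2)$. For five types this is immediate:

- Type $(3,3)$ follows from (a) for both users.
- Type $(3,2)$ follows from (b), and from (a) for user 2.
- Type $(3,0)$ follows from (a) and (c).
- Type $(2,2)$ follows from (b) in both orders.
- The type $\ell_1\le1$ follows from (e).

For type $(3,1)$, bound (a) gives $R_1'\le h(D_1)$. We also have $\Delta_0\le h(D_1)-R_1'+C_0D_1$. For $x,y\ge0$ and $a>0$,
$$\log(1+x+y)\le\log^+(x/a)+\log(1+a)+2y.$$
Use this in (14) with $x=(h(D_1)-R_1')/D_2$, $y=C_0D_1/D_2$ and $a=\log|\mathcal X_1|$. We obtain
$$R_2\le D_2\log^+\frac{h(D_1)-R_1'}{D_2\log|\mathcal X_1|}+C(D_1+D_2),$$
with $C$ independent of $C'$. This settles the last type. The outer region is closed, so the proof of Theorem 1 is complete. $\square$

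## 4 Concluding Remarks

For Hamming distortion and fully supported covertexts, the zeros of the attack channel determine the embedding capacity region up to $O(D_1+D_2)$. At equal distortion levels, a user reaches the order $D\log(1/D)$ exactly when an additive relation involves that user. Syndrome codes over prime fields attain the region for every channel.

The linear term is not determined. For channels with $\ell_1\le1$, which include all strictly positive channels, we therefore obtain the order of the sum capacity but not its leading constant. Covertext distributions with zeros are not covered, because (11) then fails. It also remains open to replace the two constants in Theorem 3 by a single channel-dependent expression.

## Appendix

### A Proof of Theorem 2

Take $i=2$; the argument does not use the ordering of the users. We may assume that $D_1+D_2$ is small, since $R_2\le\log|\mathcal Y|$ in any case. Positive constants $c,C$ depend only on $Q,W$. The main step is a strong data-processing inequality in the sense of [18], uniform over $T_1$.

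Consider a nonnegative pair satisfying (1). Adjoin $\Lambda$ from (11), conditionally independent of the other variables given $(U_1,U_2)$. The last two inequalities of (1) imply
$$R_2\le J:=I(T_2;T_1,Y|\Lambda)-I(T_2;U_2|\Lambda),$$
$$0\le I(T_1;Y|\Lambda)-I(T_1;U_1|\Lambda)+J.$$
Given $\Lambda$, both $T_1\to X_1\to Y$ and $T_2\to X_2\to(T_1,Y)$ are Markov chains. Also $I(T_i;X_i|\Lambda)-I(T_i;U_i|\Lambda)\le H(X_i|U_i)$. It follows that
$$I(T_1;X_1|Y,\Lambda)\le H(X_1|U_1)+H(X_2|U_2).\tag{15}$$
The right side tends to zero uniformly as $D_1+D_2\to0$.

From now on, condition on $\Lambda=\lambda$. For small distortions, every input letter has probability at least $c$.

For a Markov chain $T\to X\to Z$, put $\varrho(x,x')=\|\sqrt{P_{T|x}}-\sqrt{P_{T|x'}}\|$, using the Euclidean norm. Relative entropy dominates squared Hellinger distance, so the triangle inequality gives
$$I(T;X|Z)=\sum_{x,z}P(x,z)\,\mathrm{KL}(P_{T|x}\|P_{T|z})
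\ge\tfrac12\varrho(x,x')^2\sum_z\min\{P(x,z),P(x',z)\}\tag{16}$$
for any two letters $x,x'$.

Let $(x_1,x_2,y)$ and $(x_1',x_2',y)$ be possible. By (15), and by (16) for $T_1\to X_1\to Y$, the distributions $P_{T_1|x_1}$ and $P_{T_1|x_1'}$ have total variation distance at most $1/2$ once the distortions are small. Furthermore $P(x_2,t_1,y)\ge cP(t_1|x_1)$, and likewise for the primed letters.

Now apply (16) to $T_2\to X_2\to(T_1,Y)$ and the letters $x_2,x_2'$. By the preceding paragraph, its last sum is at least $c/2$. Since $\ell_2\le2$, such pairs of letters connect $\mathcal X_2$. Hence
$$I(T_2;X_2|T_1,Y)\ge c\max_{x,x'}\varrho(x,x')^2.$$

In the other direction, bound relative entropy by chi-square divergence and use $P(t|x)\le CP(t)$:
$$I(T_2;X_2)\le C\max_{x,x'}\sum_t\frac{(P(t|x)-P(t|x'))^2}{P(t)}\le C\max_{x,x'}\varrho(x,x')^2.$$
Together these give $I(T_2;T_1,Y)\le(1-c_0)I(T_2;X_2)$ for a constant $c_0\in(0,1)$.

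Let $\mu=\mu_2^\lambda$. We claim that all distributions $P,P'$ on $\mathcal X_2$ satisfy
$$(1-c_0)\mathrm{KL}(P\|\mu)-\mathrm{KL}(P'\|\mu)\le C\|P-P'\|_1.\tag{17}$$
If $P\ge\mu/2$ entrywise, this follows from convexity and the bounded gradient of $\mathrm{KL}(\cdot\|\mu)$ at $P$. Otherwise $\mathrm{KL}(P\|\mu)\ge c$. By uniform continuity, the left side is then negative whenever $\|P-P'\|_1$ is below a fixed threshold. It is always bounded, so (17) follows.

Average (17) with $P=P_{X_2|T_2=t}$ and $P'=P_{U_2|T_2=t}$. This gives
$$(1-c_0)I(T_2;X_2)-I(T_2;U_2)\le C\Pr(X_2\ne U_2).$$
Averaging over $\lambda$ gives $R_2\le J\le CD_2$. The bound passes to the closed convex hull. $\square$

### B Proof of Theorem 3

Write $\delta=\delta(W)$. Constants in this section depend only on $Q$ and $\varepsilon$.

*Upper bound.* If $\delta\le D$, use (13) for both users. Its constant depends only on $Q$, and $h(D)\le D\log\frac1{D+\delta}+3D$.

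Suppose now that $\delta>D$. Join input pairs $x,x'$ when $\omega(x,x')\ge\delta$. Let $W^\circ$ be the deterministic channel that outputs the connected component of its input pair. By the definition of $\delta$, every nonconstant additive map into a prime field changes value along some edge. By Lemma 1, no relation of $W^\circ$ involves either user.

The sites $(\mu_1^\lambda,\mu_2^\lambda,W^\circ)$ are thus rigid and have one class. Only finitely many channels $W^\circ$ can arise from the given input alphabets. Lemma 4 supplies $r$ and $\kappa$ that serve all these sites, with $2(2-1/r)\le2+\varepsilon$.

Fix $\lambda$, and let $\Gamma$ and $\Gamma^\circ$ be the operators for $W$ and $W^\circ$. By (2), for every edge $\{x,x'\}$,
$$\langle F,\Gamma F\rangle\ge\tfrac12q^2\omega(x,x')|F(x)-F(x')|^2\ge\tfrac12q^2\delta\,|F(x)-F(x')|^2.$$
Any two points of a component are joined by at most $|\mathcal X_1||\mathcal X_2|$ edges. Therefore $\Gamma\ge c\delta\,\Gamma^\circ$ for a constant $c\in(0,1]$.

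Since $\delta>0$, the sites for $W$ are also rigid and have one class. In particular, $N$ is the same for both channels. We obtain
$$I-\Gamma+c\delta\kappa N\le(1-c\delta)I+c\delta\,(I-\Gamma^\circ+\kappa N).$$
The right side is a convex combination of $r$-good operators, so the left side is $r$-good. Lemmas 5 and 7 thus apply to $W$ with $\gamma=c\delta\kappa/15$. The argument of Section 3.5(e) gives
$$R_1+R_2\le(2+\varepsilon)D\log(C/\delta).$$
This proves the upper bound, because $1/\delta\le2/(D+\delta)$.

*Lower bound.* The bound is trivial, for large $C$, unless $D+\delta$ is below a small constant. Choose $\sigma=\sigma_1+\sigma_2$ attaining $\delta$, and suppose without loss of generality that $\sigma_1$ is nonconstant. Only the partition of the input pairs into level sets matters. There are finitely many partitions, so we may take the prime $p$ bounded in terms of the alphabets.

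Let $a=|\mathcal X_1||\mathcal X_2|$. From an output $y$, estimate $\sigma(x)$ by $\sigma(x')$, where $x'$ maximizes $W(y|x')$. An error requires $W(y|x')\ge W(y|x)$ for some $x'$ with $\sigma(x')\ne\sigma(x)$. Its probability is therefore at most $a\delta$ for every input $x$.

Put $D'=(D+\delta)^{1-\varepsilon}$ and $\vartheta=3a(D+\delta)$. When $D+\delta$ is small enough,
$$D\le D'<\tfrac12,\qquad \vartheta<\tfrac12,\qquad h(\vartheta)+\vartheta\log p<D'/2.\tag{18}$$
Use only the first $n'=\lfloor nD/D'\rfloor$ positions, and allow each user $\lfloor n'D'\rfloor\le nD$ changes there. Take a uniform random matrix $A$ over $\mathbb Z_p$ with $m$ rows, and choose $m,m'$ so that
$$m\log p=n'\big(h(D')-D'/2\big)+O(1),\qquad m'\log p=n'D'/2+O(1).$$

User 1 solves $A\sigma_1(\mathbf x_1)+b_1=(w_1,0)$, where the zero block has length $m'$. If $\sigma_2$ is nonconstant, user 2 solves $A\sigma_2(\mathbf x_2)+b_2=0$. Otherwise user 2 sends its covertext. By Lemma 2, encoding succeeds with probability tending to one. The decoder then knows $A\sigma_2(\mathbf x_2)$, and hence the last $m'$ entries of $A\mathbf v$, where $\mathbf v=\sigma_1(\mathbf x_1)+\sigma_2(\mathbf x_2)$.

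By (18) and the union bound, with probability tending to one the last $m'$ rows of $A$ annihilate no nonzero vector of weight at most $\vartheta n'$. Since $a\delta<\vartheta/2$, the letterwise estimate of $\mathbf v$ has fewer than $\vartheta n'/2$ errors with probability tending to one, uniformly over the inputs. On these two events the decoder recovers $\mathbf v$, and then $w_1$. The rate is
$$\frac D{D'}\big(h(D')-D'\big)\ge D\log\frac1{D'}-D=(1-\varepsilon)D\log\frac1{D+\delta}-D.\qquad\square$$
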